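# Exact estimation of bioreactor dynamics from five fluorescent reporter measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state estimation from sampled fluorescence in a chemostat with Monod growth, known constant parameters and nonzero initial biomass. If the dilution rate does not exceed the maximal rate of biomass growth, any five noiseless samples determine the state, however they are spaced. Six samples suffice at every dilution rate. This gives a global observer that is exact in finite time. When a positive steady state exists, no schedule of four samples determines every state. In that regime, for initial states in a compact set and noise with a small known bound $\varepsilon$, the error of the observer is at most of order $\varepsilon^{1/3}$ at the fifth sample and then decays exponentially. If the compact set is a neighborhood of the steady state, the worst-case error is optimal up to a constant factor at all later times, even among estimators that use a continuous record.

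## I. Introduction

A fluorescent reporter makes it possible to follow one microbial strain in a bioreactor without measuring its biomass. Readings are often sparse and noisy. It is therefore useful to know how many are needed to recover the substrate and biomass concentrations, and how accurate the recovery can be.

Asswad, Cinquemani and Gouzé [1] combined conservation laws with Kalman filtering for this purpose. Their main result is that, for Monod growth with a positive steady state, the resulting conservation Kalman filter (CKF) is a global observer. That result concerns noiseless, equally spaced samples, and the convergence is asymptotic. Asswad and Besançon [2] later allowed an unknown, time-varying allocation of resources to the reporter. Under a contraction condition they obtained asymptotic convergence and ultimate error bounds. Like the classical asymptotic observers [3], both designs estimate conservation variables in open loop, so the dilution rate limits their speed. Exponential observers based on the reaction rate [4], [5] and dead-beat bioreactor observers [6] also exist, but these designs use a continuously recorded output.

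General theory shows that $2n+1$ samples determine an $n$-dimensional state for generic outputs or generic experiments [7], [8]. Here this gives seven samples, with no guarantee for a prescribed schedule. Guarantees for arbitrary schedules are known for linear systems [9]. Baranowski [10] recently obtained local cube-root error laws at singular schedules, under conditions on the derivatives of the sampled output map.

In this paper we keep the model of [1], with Monod growth, known constant parameters and nonzero initial biomass, and strengthen its observer result in three ways.

1. Asymptotic convergence on a uniform grid is replaced by exactness on an arbitrary grid. The estimate is exact from the fifth sample if $d\le(1-\alpha)\mu_{\max}$, which is weaker than the assumption of [1]. It is exact from the sixth sample for every $d>0$.
2. Under the assumption of [1], five is the smallest possible number, for all parameters and all schedules.
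3. Under the same assumption, and for small bounded noise, we determine the optimal worst-case error on compact neighborhoods of the steady state, up to constants independent of time and noise level. The observer attains it from the fifth sample on.

Inverting a sampled output map is an established way to build observers [11]. Choosing a state consistent with the data, and deriving lower bounds from indistinguishable pairs, are standard in optimal recovery [12]. Our count of zeros uses the Rolle–Khovanskii idea of passing from intersections to contact points [13]. The link between conservation laws and linear observability goes back to [14]. What is new is the sharp global sample count and the sharp error bound.

Sec. II presents the model. Sec. III settles its observability from samples. Sec. IV defines the observer and proves the main result, Theorem 2. Sec. V concludes.

## II. Model and properties

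Let $s$, $b$ and $f$ be the concentrations of substrate, biomass and reporter. The model of [1] is

$$
\dot s=-\tfrac1\gamma\mu(s)b+d(s_{\rm in}-s),\qquad
\dot b=(1-\alpha)\mu(s)b-db,\qquad
\dot f=\alpha\mu(s)b-df,
$$

with $\mu(s)=\mu_{\max}s/(k_s+s)$. All parameters are known positive constants, and $\alpha<1$.

We take the first sampling time as origin and $1/d$ as the unit of time. We measure $s$, $b$, $f$ in the units $k_s$, $\gamma(1-\alpha)k_s$, $\gamma\alpha k_s$. With $M=(1-\alpha)\mu_{\max}/d$ and $S=s_{\rm in}/k_s$, the state $x=(s,b,f)$ obeys

$$
\dot s=S-s-r,\qquad \dot b=r-b,\qquad \dot f=r-f,\qquad r(s,b)=\frac{Msb}{1+s}. \tag{1}
$$

These units are used from now on, so $e^{-t}$ means decay at the dilution rate. The vector field is smooth for $s>-1$. The sets $\Omega=[0,\infty)^3$ and $\Omega_+=\{x\in\Omega:b>0\}$ are positively invariant, and solutions in $\Omega$ have $s(t)>0$ for $t>0$.

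We write $|\cdot|$ for the Euclidean norm. The notation $u\asymp v$ means that $u=O(v)$ and $v=O(u)$.

### A. Conservation relations

The variables $\sigma_1=s+f$ and $\sigma_2=b-f$ are unchanged by displacements along $N=(-1,1,1)$. They satisfy $\dot\sigma_1=S-\sigma_1$ and $\dot\sigma_2=-\sigma_2$. In particular, solutions starting in a bounded subset of $\Omega$ are uniformly bounded.

For two solutions $x,\bar x$ in $\Omega$, put

$$
\delta=\bar\sigma_1-\sigma_1=\delta_0e^{-t},\qquad
\eta=\bar\sigma_2-\sigma_2=\eta_0e^{-t},\qquad p=\bar f-f .
$$

Then

$$
\bar x-x=(\delta,\eta,0)+pN. \tag{2}
$$

Suppose $\delta_0>-1$. In $\dot p=-p+r(\bar s,\bar b)-r(s,b)$, add and subtract $r(s+\delta,b+\eta)$. This gives

$$
\dot p=a\,p+m\,e^{-t}\Phi,\qquad \Phi=\delta_0b+\eta_0(1+s)(s+\delta), \tag{3}
$$

where

$$
a=-1+\int_0^1(\partial_br-\partial_sr)(s+\delta-\theta p,\,b+\eta+\theta p)\,d\theta,
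\qquad m=\frac{M}{(1+s)(1+s+\delta)}>0 .
$$

With the positive weight $W(t)=m(t)\exp(-t-\int_0^ta)$, the integrated form of (3) is

$$
\Big[p(t)\,e^{-\int_0^ta}\Big]_{t'}^{t''}=\int_{t'}^{t''}W\Phi\,dt. \tag{4}
$$

The same integrating factor gives the following form of Rolle's theorem.

**(R)** If $\dot u=ku+h$ with $k$ and $h$ continuous, then $h$ vanishes strictly between any two zeros of $u$.

### B. Steady states

The standing assumption of [1] is

$$
d<(1-\alpha)\mu(s_{\rm in}),\quad\text{that is,}\quad MS>1+S. \tag{A}
$$

We use it only where stated. It implies $M>1$. Under (A), the only steady state in $\Omega_+$ is $x^*$, with $s^*=1/(M-1)$ and $b^*=f^*=S-s^*$. It attracts every solution in $\Omega_+$ [1], [15].

The Jacobian of the $(s,b)$ subsystem at the steady state is

$$
J=\begin{pmatrix}-1-\lambda&-1\\ \lambda&0\end{pmatrix},\qquad
\lambda=\partial_sr(s^*,b^*)=\frac{b^*}{s^*(1+s^*)}>0 .
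$$

Its eigenvalues are $-1$ and $-\lambda$, and every eigenvector is a multiple of $(1,-\lambda)$ or $(1,-1)$. Hence convergence to $x^*$ is exponential, uniformly on compact subsets of $\Omega_+$. We set

$$
\Delta(x)=|(s-s^*,b-b^*)|,\qquad
\psi(t)=e^{-\lambda t}+\int_0^te^{-\lambda(t-\tau)-\tau}\,d\tau .
$$

Note that $\psi(t)\le(1+t)e^{-\min(1,\lambda)t}$.

## III. Observability and state estimation

### A. Estimation problem

Let $0=t_0<t_1<\cdots$ be any sampling times without a finite accumulation point. The data are

$$
y_k=f(t_k)+v_k,\qquad |v_k|\le\varepsilon,
$$

with $\varepsilon\ge0$ known. Following [1], we call an estimator $\hat x$ a *global observer* if, for $\varepsilon=0$, its error tends to zero and cannot leave zero once it vanishes. This must hold for all initial states $x_0\in\Omega_+$ and all guesses $\hat x_0\in\Omega$.

The first five noiseless samples define the smooth map

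$$
Y(x_0)=(f(t_0),\dots,f(t_4)).
$$

### B. Observability from five samples

**Theorem 1.** *Let $x_0\in\Omega_+$ and $\bar x_0\in\Omega$ be distinct. If $M\ge1$, then $f$ and $\bar f$ agree at no more than four times in $[0,\infty)$. For every $M>0$, they agree at no more than five times.*

By (3) and (R), the task is to count zeros of $\Phi$. For a solution $x$, a number $\rho>0$ and $\delta=\delta_0e^{-t}$, define

$$
g=b-\rho(1+s)(s+\delta). \tag{5}
$$

Thus $\Phi=\delta_0g$ when $\eta_0=-\rho\delta_0$. We use the abbreviations

$$
\begin{gathered}
K=1+M,\qquad L=M\rho,\qquad U=2s+\delta,\qquad P=s(s+\delta),\\
D=K+L(1+U),\qquad T=S-LP,\qquad H=1+\rho(1+U),\\
F(s,\delta)=S(1+U)-DP .
\end{gathered}
$$

Differentiating (5) gives $\dot g=rH-g+\rho P-\rho(1+U)S$. Moreover,

$$
r=LP+\frac{Ms}{1+s}\,g,\qquad\text{so}\qquad
\dot g=\Big(\frac{MsH}{1+s}-1\Big)g-\rho F(s,\delta). \tag{6}
$$

**Lemma 1.** *Let $x$ be a solution in $\Omega_+$.*

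*(i) If $\delta_0>0$, then $g$ has at most three zeros in $[0,\infty)$ when $M\ge1$, and at most four when $M<1$.*

*(ii) If $\delta_0=0$ and $(s,b)$ is not constant, then $g$ has at most two zeros.*

*Proof.* Suppose $g$ vanishes at $\tau_1<\dots<\tau_n$, with $n\ge2$. Write $s+b=S+z_0e^{-t}$. Then $g(t)=G(s(t),t)$, where

$$
G(u,t)=S+z_0e^{-t}-u-\rho(1+u)(u+\delta(t)).
$$

On $u\ge0$, the function $G(\cdot,t)$ decreases strictly to $-\infty$. The function $G(0,t)=S+(z_0-\rho\delta_0)e^{-t}$ is monotone in $t$ and nonnegative at $\tau_1$ and $\tau_n$. So for $t\in[\tau_1,\tau_n]$, $G(\cdot,t)$ has a unique root $\tilde s(t)\ge0$, which is continuous in $t$. Also

$$
g=-(s-\tilde s)\big(1+\rho(1+s+\tilde s+\delta)\big).
$$

Since $F$ is a polynomial, $F(s,\delta)-F(\tilde s,\delta)$ is a continuous multiple of $g$. By (6) and (R), there are $n-1$ distinct times at which

$$
G(\tilde s,t)=0,\qquad F(\tilde s,\delta)=0. \tag{7}
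$$

*Case (i).* At these times, evaluate $U,P,D,T,H$ at $(\tilde s,\delta)$. The equation $F=0$ expresses $P$ as a function of $U$:

$$
P(U)=\frac{S(1+U)}{K+L(1+U)},\qquad \delta^2=U^2-4P(U).
$$

Distinct times give distinct values of $\delta>0$, hence distinct values of $U>0$. Substituting $\tilde s=(U-\delta)/2$ in $G=0$ gives

$$
Q(U):=\frac{\rho P(U)+\frac{1+\rho}2U-S}{\sqrt{U^2-4P(U)}}=\frac{z_0}{\delta_0}+\frac{1-\rho}2 .
$$

The right side does not depend on time. The function $U^2-4P(U)$ is convex on $[0,\infty)$ and negative at $0$, so the set of $U>0$ where it is positive is an interval. By Rolle's theorem, $Q'$ has at least $n-2$ zeros in that interval.

Along $P=P(U)$ we have

$$
T=\frac{SK}D,\qquad P=\frac{T(1+U)}K,\qquad P'=\frac TD,\qquad S+\rho P=TH .
$$

Therefore

$$
\begin{aligned}
(U^2-4P)^{3/2}Q'
&=U(S-\rho P)-2(1+\rho)P+P'\big(UH-2(S+\rho P)\big)\\
&=H\Big(TU-2P+\frac TD(U-2T)\Big)\\
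&=\frac{HT}{KD^2}\,\big(DB-2SK^2\big),
\end{aligned}
$$

where

$$
B(U)=D\big((M-1)U-2\big)+KU .
$$

The factor $HT/(KD^2)$ is positive.

If $M\ge1$, then $B$ is convex and $B(0)<0$. The set of $U>0$ with $B>0$ is thus empty or a half-line on which $B$ increases strictly. Since $D$ is positive and increasing, the equation $DB=2SK^2$ has at most one positive solution. Hence $n\le3$.

If $M<1$, then $DB-2SK^2$ is a cubic with negative leading coefficient and negative value at $0$. It has a negative root, and so at most two positive roots. Hence $n\le4$.

*Case (ii).* The polynomial $F(u,0)=S+2Su-(K+L)u^2-2Lu^3$ has exactly one nonnegative root, by Descartes' rule of signs. If $z_0\ne0$, then $\tilde s$ is strictly monotone, so (7) holds at most once and $n\le2$.

If $z_0=0$, then $s$ is a nonconstant solution of a scalar autonomous equation, and is strictly monotone. In this case $g$ is a strictly decreasing function of $s$ alone, so it has at most one zero. ∎

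*Proof of Theorem 1.* If $\bar b(0)=0$, then $e^t\bar f$ is constant while $e^tf$ increases strictly, so $p$ has at most one zero. Otherwise both solutions lie in $\Omega_+$, and we may exchange them so that $\delta_0\ge0$.

If $\delta_0=\eta_0=0$, then $p(0)\ne0$, and $p$ never vanishes by (3).

In the remaining case, suppose $p$ has $n+1\ge2$ zeros. By (R), $\Phi$ has $n$ zeros in $(0,\infty)$, where $s,b>0$. This forces $\delta_0>0>\eta_0$. Then $\Phi=\delta_0g$ with $\rho=-\eta_0/\delta_0$, and Lemma 1(i) gives the required bound on $n$. ∎

### C. Behavior near the steady state

Assume (A). Let $\Theta=\partial_t(\partial_t+1)(\partial_t+\lambda)$, and define the solution spaces

$$
E_3=\ker\Theta,\qquad E_4=\ker\big((\partial_t+2)\Theta\big).
$$

We fix a norm $\|\cdot\|$ on $E_4$. Applying (R) to the first-order factors in turn shows that a nonzero element of $E_n$ has at most $n-1$ zeros. Hence, for $n=3,4$ and any continuous $W>0$,

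$$
h\mapsto\Big(\int_{t_{j-1}}^{t_j}Wh\,dt\Big)_{j=1}^n\quad\text{is an isomorphism }E_n\to\mathbb R^n. \tag{8}
$$

Consider small values of the parameter

$$
w=(s(0)-s^*,\ b(0)-b^*,\ \rho-\lambda,\ \delta_0)\in\mathbb R^4,
$$

where $\delta_0$ may have either sign. Let $g_w$ be the function (5), and note that $g_0\equiv0$. Put

$$
\zeta=(g_w(0),\dot g_w(0),\ddot g_w(0)),\qquad \nu=|\zeta|+\delta_0^2 .
$$

**Lemma 2.** *Under (A), the following hold for small $w$.*

*(i) The derivative of $g_w$ in $(w_1,w_2,w_3)$ at $w=0$ is an isomorphism $\mathbb R^3\to E_3$. The map $w\mapsto(\zeta,\delta_0)$ is a local diffeomorphism.*

*(ii) $|w|^2=O(\nu)$ and $\sup_{t\ge0}|g_w(t)|=O(\nu)$.*

*(iii) There is $h_w\in E_4$ with $\|h_w\|\asymp\nu$ such that $g_w=h_w+O(|w|\nu)$ uniformly on $[0,t_4]$.*

*Proof.* (i) The part of $g_w$ that is linear in $w$ is

$$
g_w^{\rm lin}(t)=\ell e^{Jt}\binom{w_1}{w_2}-s^*(1+s^*)w_3-\lambda(1+s^*)\delta_0e^{-t},
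\qquad \ell=(-\lambda(1+2s^*),\,1).
$$

It belongs to $E_3$ by the Cayley–Hamilton theorem. Suppose that $\delta_0=0$ and $g_w^{\rm lin}\equiv0$. Letting $t\to\infty$ gives $w_3=0$. The row $\ell$ annihilates no eigenvector of $J$, so $(\ell,J)$ is observable and $w_1=w_2=0$. This proves the first claim. The second follows because an element of $E_3$ is determined by its value and first two derivatives at $0$.

(ii) By (i), $|w|\asymp|\zeta|+|\delta_0|$, so $|w|^2=O(\nu)$. The value and first two derivatives of $g_w^{\rm lin}$ at $0$ equal $\zeta+O(|w|^2)=O(\nu)$. Elements of $E_3$ are bounded on $[0,\infty)$, so $\sup|g_w^{\rm lin}|=O(\nu)$. Since $J$ is Hurwitz, variation of constants gives $g_w-g_w^{\rm lin}=O(|w|^2)$ uniformly on $[0,\infty)$. This proves (ii). Smooth dependence on $w$ gives in the same way

$$
(g_w,\dot g_w,\ddot g_w)=O(\nu)\quad\text{on }[0,t_4]. \tag{9}
$$

(iii) The smooth function $w\mapsto(\Theta g_w)(0)$ vanishes at $0$ together with its first derivatives. Its Taylor expansion in the coordinates $(\zeta,\delta_0)$ therefore has the form $\kappa\delta_0^2+O(|w|\nu)$, for a constant $\kappa$.

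The variables $(s,b,\rho,\delta)$ evolve autonomously, so this expansion can be applied at each time. With (9), we obtain

$$
\Theta g_w=\kappa\delta_0^2e^{-2t}+O(|w|\nu)\quad\text{on }[0,t_4].
$$

Let $h_w$ solve $\Theta h_w=\kappa\delta_0^2e^{-2t}$ with initial data $\zeta$. Then $h_w\in E_4$, $g_w-h_w=O(|w|\nu)$, and $\|h_w\|\asymp|\zeta|+|\kappa|\delta_0^2$. It remains to show that $\kappa\ne0$.

Take $\zeta=0$ and $\delta_0\neq0$, so that $g_w=O(t^3)$. By (6), at $t=0$ we have $F=\dot F=0$ and $\Theta g_w=-\rho\ddot F$. Also $S-r=T+O(t^3)$, so

$$
\dot U=2T-U+O(t^3),\qquad \dot P=TU-2P+O(t^3).
$$

The identities $\dot T=-L\dot P$, $\dot D=L\dot U$ and $\dot F=T\dot U-D\dot P$ hold exactly. Since $\dot F(0)=0$, there is $q$ with $\dot U=Dq$ and $\dot P=Tq$ at $t=0$. At that time,

$$
\begin{aligned}
\ddot F&=-2L\dot U\dot P+T(-2L\dot P-\dot U)-D(-LU\dot P+T\dot U-2\dot P)\\
&=-qT\big(2LT+D(L+M)+2LDq\big).
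\end{aligned}
$$

Differentiating $\delta^2=U^2-4P$ gives $\delta_0^2=q(2T-UD)$. As $\delta_0\to0$ we have $\rho\to\lambda$, $T\to s^*$, $U\to2s^*$ and $D\to D^*>1$. Thus $q\to0$ and $-qT/\delta_0^2\to1/(2(D^*-1))$. It follows that

$$
\kappa=-\lambda\,\frac{2M\lambda s^*+D^*M(1+\lambda)}{2(D^*-1)}<0 .\qquad∎
$$

To each small $w$ we attach two solutions in $\Omega_+$, with initial states

$$
x_0=(s^*+w_1,\ b^*+w_2,\ f^*),\qquad \bar x_0=x_0+(\delta_0,-\rho\delta_0,0). \tag{10}
$$

For this pair, $p(0)=0$ and $\Phi=\delta_0g_w$.

**Proposition 1.** *Assume (A). For any times $0=t_0<t_1<t_2<t_3$, every neighborhood of $x^*$ contains two distinct initial states with the same four samples.*

*Proof.* Let $W_w$ be the weight in (4) for the pair (10). It is smooth in $w$. Consider the equations

$$
\int_{t_{j-1}}^{t_j}W_wg_w\,dt=0,\qquad j=1,2,3 .
$$

They hold at $w=0$. Since $g_0\equiv0$, Lemma 2(i) and (8) show that their Jacobian in $(w_1,w_2,w_3)$ is invertible there. By the implicit function theorem, they have a solution $w=O(|\delta_0|)$ for every small $\delta_0\ne0$. By (4) and $p(0)=0$, the function $p$ then vanishes at $t_0,\dots,t_3$. ∎

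### D. Stability of the inversion

**Proposition 2.** *Assume (A), and let $\mathcal K\subset\Omega_+$ and $\mathcal B\subset\Omega$ be compact. There is $c$ such that, for all $x_0\in\mathcal K$ and $\bar x_0\in\mathcal B$, the quantity $\chi=|Y(\bar x_0)-Y(x_0)|$ satisfies*

$$
\sup_{t\ge0}|\Phi(t)|\le c\chi,\qquad
|\bar x_0-x_0|\le c\min\Big\{\chi^{1/3},\ \frac{\chi}{\Delta(x_0)^2}\Big\}. \tag{11}
$$

Here and below, a quotient with denominator $\Delta(x_0)^2=0$ is omitted from the minimum.

*Proof.* We show that

$$
\Lambda:=|\bar x_0-x_0|\big(\Delta(x_0)+\Delta(\bar x_0)\big)^2+\sup_{t\ge0}|\Phi|\le c\chi. \tag{12}
$$

This implies (11). Only the cube-root bound needs comment. The distance between the $(s,b)$ components is at most $\Delta(x_0)+\Delta(\bar x_0)$, so its cube is at most $\Lambda$. The remaining component satisfies $|p(0)|\le\chi$, and $\chi$ is bounded.

Note that $\Lambda=O(|\bar x_0-x_0|)$. If (12) fails, there is a sequence of pairs of distinct states along which $\chi=o(\Lambda)$. We may assume that both states converge. By Theorem 1 they have the same limit $x_\infty\in\mathcal K$. Since $\chi=o(|\bar x_0-x_0|)$, the derivative $Y'(x_\infty)$ has a nonzero kernel vector.

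*Step 1: $\Delta(x_\infty)=0$.* Write the kernel vector as $(\delta_1,\eta_1,0)+p_1(0)N$. Along the solution from $x_\infty$, the variation $p_1$ of $f$ satisfies

$$
\dot p_1=(-1+\partial_br-\partial_sr)\,p_1+\frac{Me^{-t}}{(1+s)^2}\big(\delta_1b+\eta_1s(1+s)\big).
$$

It vanishes at $t_0,\dots,t_4$. In particular $p_1(0)=0$, so $(\delta_1,\eta_1)\ne0$. By (R), $\delta_1b+\eta_1s(1+s)$ has four zeros in $(0,\infty)$, which forces $\delta_1\eta_1<0$. Lemma 1(ii), with $\rho=-\eta_1/\delta_1$, shows that $(s,b)$ is constant. Hence $\Delta(x_\infty)=0$.

*Step 2: reduction to Lemma 2.* Along the sequence, $W$ now converges uniformly on $[0,t_4]$ to $W_0=M(1+s^*)^{-2}e^{(\lambda-1)t}$. By (4),

$$
\int_{t_{j-1}}^{t_j}W\Phi\,dt=O(\chi)=o(\Lambda),\qquad j=1,\dots,4. \tag{13}
$$

Since $|p(0)|\le\chi=o(|\bar x_0-x_0|)$, equation (2) gives $|\bar x_0-x_0|\asymp|\delta_0|+|\eta_0|$. On $[0,t_4]$,

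$$
\Phi=s^*(1+s^*)(\lambda\delta_0+\eta_0)+o(|\delta_0|+|\eta_0|).
$$

So (13) implies $\lambda\delta_0+\eta_0=o(|\delta_0|+|\eta_0|)$. Hence $|\bar x_0-x_0|\asymp|\delta_0|$ and $\rho:=-\eta_0/\delta_0\to\lambda$. We conclude that $\Phi=\delta_0g_w$ with $w\to0$ and $\delta_0\ne0$.

*Step 3: contradiction.* We have $\Delta(x_0)+\Delta(\bar x_0)=O(|w|)$, so Lemma 2(ii) gives $\Lambda=O(|\delta_0|\nu)$. Divide (13) by $\delta_0$ and apply Lemma 2(iii). This yields

$$
\int_{t_{j-1}}^{t_j}W_0h_w\,dt=o(\nu),\qquad j=1,\dots,4 .
$$

Since $\|h_w\|\asymp\nu>0$, this contradicts (8). ∎

## IV. A finite-time observer

### A. Proposed pipeline

Choose any guess $\hat x_0\in\Omega$. The estimator has three stages.

1. **Prediction.** On $[0,t_4)$, let $\hat x$ be the solution of (1) from $\hat x_0$.
2. **Reset.** At $t_4$, choose a point $\xi$ nearest to $\hat x_0$ in the set
$$
\{\xi\in\Omega:\ |Y_j(\xi)-y_j|\le\varepsilon,\ j=0,\dots,4\}.
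$$
This set is closed and contains $x_0$, so such a point exists. Set $\hat x(t_4)$ equal to the value at $t_4$ of the solution from $\xi$.
3. **Tracking.** Between later samples, follow (1). At $t_k$ with $k\ge5$, set $\hat x(t_k)=\hat x(t_k^-)+u_kN$. With the innovation $i_k=y_k-\hat f(t_k^-)$, the correction $u_k$ may be any number between $0$ and $\operatorname{sign}(i_k)\max(|i_k|-\varepsilon,0)$ that keeps $\hat x(t_k)$ in $\Omega$.

After $t_4$ the conservation variables run in open loop, as in [1]. The difference is that the reset has fitted them to the data. When $M<1$, we make the reset at $t_5$ using six samples.

**Theorem 2.** *Consider system (1) with an arbitrary sampling schedule.*

*(a) Let $M\ge1$ and $\varepsilon=0$. For all $x_0\in\Omega_+$ and $\hat x_0\in\Omega$,*

$$
\hat x(t)=x(t)\qquad\text{for all }t\ge t_4,
$$

*and $\hat x$ is a global observer. For $M<1$ the same holds with $t_5$ in place of $t_4$. Under (A), no causal estimator based on the samples is exact for all $x_0\in\Omega_+$ at any time $t<t_4$.*

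*(b) Assume (A). Let $x_0$ range over a compact set $\mathcal K\subset\Omega_+$ and $\hat x_0$ over a compact subset of $\Omega$. There are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $t\ge t_4$,*

$$
|\hat x(t)-x(t)|\le c\,e^{-t}\min\Big\{|\hat x_0-x_0|,\ \varepsilon^{1/3},\ \frac{\varepsilon}{\Delta(x_0)^2}\Big\}+c\,\varepsilon\,\psi(t). \tag{14}
$$

*The constants depend only on $M$, $S$, the two compact sets and $t_1,\dots,t_4$.*

*(c) Assume (A), and let $\mathcal K\subset\Omega_+$ be a compact neighborhood of $x^*$. There are $c',\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $t\ge0$, every estimator $\check x$ satisfies*

$$
\sup_{x_0\in\mathcal K,\ |v|\le\varepsilon}|\check x(t)-x(t)|\ge c'\big(\varepsilon^{1/3}e^{-t}+\varepsilon\,\psi(t)\big). \tag{15}
$$

*This holds even if $\check x$ may use the whole record $f(\tau)+v(\tau)$, $\tau\in[0,\infty)$.*

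In the setting of (c), the optimal worst-case error is therefore of order $\varepsilon^{1/3}e^{-t}+\varepsilon\psi(t)$, uniformly in $t\ge t_4$ and $\varepsilon\le\varepsilon_0$. Bound (14) is linear in $\varepsilon$ when $(s(0),b(0))$ stays away from its steady value. It also tends to zero as $t\to\infty$ although the noise persists.

### B. Convergence of the observer

*Proof of Theorem 2(a).* By Theorem 1, the set used in the reset is $\{x_0\}$. So the estimate is exact at the reset. All later innovations vanish, and it remains exact. If the error vanishes before the reset, it stays zero by uniqueness of solutions. Thus $\hat x$ is a global observer.

Under (A), Proposition 1 gives two solutions that produce the same data before $t_4$. They are distinct at all times, so no causal estimator is exact for both at a time $t<t_4$. ∎

For noisy data we need an estimate on the whole half-line.

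**Lemma 3.** *Assume (A), and let $\mathcal K\subset\Omega_+$ be compact. There are $c,\beta_0>0$ with the following property. Let $x_0\in\mathcal K$. Let $\bar x$ take values in $\Omega$ and solve (1), except for jumps along $N$ at sampling times that do not increase $|p|$. If*

$$
|\delta_0|,|\eta_0|\le\tfrac12,\qquad \beta:=|p(0)|+\sup_{t\ge0}|\Phi|\le\beta_0,
$$

*then $|p(t)|\le c\beta\psi(t)$ for all $t\ge0$, and $\int_0^\infty|a+\lambda|\,dt\le c$.*

*Proof.* The jumps do not change $\delta$, $\eta$ or $\Phi$, and (3) holds between them. By the conservation relations, $x$ and $\bar x$ stay in a fixed bounded set. At the steady state, $-1+\partial_br-\partial_sr=-\lambda$. Hence

$$
|a+\lambda|\le c_1\big(\Delta(x(t))+e^{-t}+|p|\big),\qquad m\le2M .
$$

The integral $\int_0^\infty\Delta(x(t))\,dt$ is bounded uniformly on $\mathcal K$.

Let $\bar t\le\infty$ be maximal with $\int_0^{\bar t}|p|\le1$. Then $\int_0^{\bar t}|a+\lambda|\le c_2$. For $t<\bar t$, variation of constants and the condition on the jumps give

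$$
|p(t)|\le|p(0)|e^{\int_0^ta}+\int_0^te^{\int_\tau^ta}\,m\,e^{-\tau}|\Phi|\,d\tau\le c_3\beta\psi(t).
$$

Choose $\beta_0$ so that $c_3\beta_0\int_0^\infty\psi<1$. Then $\int_0^{\bar t}|p|<1$, which forces $\bar t=\infty$. ∎

*Proof of Theorem 2(b).* The state $x_0$ is admissible in the reset, so $|\xi-\hat x_0|\le|x_0-\hat x_0|$. Hence $\xi$ lies in a fixed compact subset of $\Omega$, and $|\xi-x_0|\le2|\hat x_0-x_0|$. Each component of $Y(\xi)-Y(x_0)$ is at most $2\varepsilon$ in absolute value.

Let $\bar x$ be the solution from $\xi$ before $t_4$, and let $\bar x=\hat x$ from $t_4$ on. Write $\omega$ for the minimum in (14). The preceding bounds and Proposition 2 give

$$
|\delta_0|+|\eta_0|=O(\omega),\qquad |p(0)|+\sup|\Phi|=O(\varepsilon).
$$

We check that the corrections do not increase $|p|$. We have $i_k=v_k-p(t_k^-)$. If $i_k>\varepsilon$, then $0\le u_k\le i_k-\varepsilon\le-p(t_k^-)$. The case $i_k<-\varepsilon$ is symmetric, and otherwise $u_k=0$.

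For small $\varepsilon$, Lemma 3 therefore gives $|p(t)|=O(\varepsilon\psi(t))$. Substituting in (2) proves (14). ∎

If all $u_k$ are chosen to be zero, this proof uses only $|v_0|,\dots,|v_4|\le\varepsilon$. For centered Gaussian noise of variance at most $V$, bound (14) then holds with probability at least $1-10\exp(-\varepsilon^2/(2V))$, for each $0<\varepsilon\le\varepsilon_0$.

### C. Optimality and limits of tuning

*Proof of Theorem 2(c).* Two solutions with $\sup|p|\le\varepsilon$ can produce the same noisy record. On one of them, any estimator errs at time $t$ by at least $|\bar x(t)-x(t)|/2$. We use two such pairs. Both start in $\mathcal K$ when $\varepsilon$ is small.

For the first pair, take (10) with $\zeta=0$ and small $\delta_0>0$, as Lemma 2(i) allows. Lemma 2(ii) gives $\sup|\Phi|=O(\delta_0^3)$. By Lemma 3 and the definition of $\delta$,

$$
\sup_{t\ge0}|p|=O(\delta_0^3),\qquad |\bar x(t)-x(t)|\ge\delta_0e^{-t}/\sqrt2 . \tag{16}
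$$

Choose $\delta_0=\theta\varepsilon^{1/3}$, with a fixed $\theta>0$ small enough that $\sup|p|\le\varepsilon$. This gives a lower bound of order $\varepsilon^{1/3}e^{-t}$.

For the second pair, take $x\equiv x^*$, $\delta_0=0$ and $\eta_0=p(0)=\theta\varepsilon$. Then $m$ and $\Phi=\theta\varepsilon s^*(1+s^*)$ are positive constants. For small $\theta$, Lemma 3 gives $\sup|p|\le\varepsilon$ and $\int_\tau^ta\ge-\lambda(t-\tau)-c$. Both terms in the variation of constants formula for (3) are positive, so $p(t)$ is at least a constant times $\varepsilon\psi(t)$.

Averaging the two lower bounds proves (15). ∎

The first pair also limits every estimator that depends regularly on its data.

**Corollary 1.** *Assume (A), and fix $t\ge0$. Consider an estimator, with fixed initialization, whose value at time $t$ is a Lipschitz function of the samples up to time $t$, near the constant record $f^*$. Suppose that its noiseless error at time $t$ is at most $C_t|x_0-x^*|$ for all $x_0$ near $x^*$. Then $C_t\ge c\,e^{-t}$, where $c>0$ depends only on $M$ and $S$.*

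*Proof.* By Lemma 2(i), the two initial states in (16) are within $c_1\delta_0$ of $x^*$. Their estimates differ by $O(\delta_0^3)$. Therefore

$$
\delta_0e^{-t}/\sqrt2\le2c_1C_t\delta_0+O(\delta_0^3).
$$

Divide by $\delta_0$ and let $\delta_0\to0$. ∎

When the CKF is initialized at the steady state, its estimate at a given time is smooth in the samples near the constant record. So no tuning of the CKF gives an error bound proportional to the initial error that decays faster than the dilution rate. The conclusions of [1] describe the CKF as tunable, but it is not tunable in this uniform sense.

## V. Conclusions

For the Monod reporter model with a positive steady state, five samples are sufficient for global state reconstruction on every schedule, and four are insufficient on every schedule. Resetting the estimate from five samples gives a global observer that is exact in finite time. For small bounded noise, on compact neighborhoods of the steady state, its worst-case error is optimal up to a constant from the fifth sample on. The cube-root sensitivity comes from the system itself, since it persists under continuous measurement.

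The results require known constant parameters, so they do not cover unknown growth laws [1] or unknown allocation [2]. The reset is a three-dimensional nonconvex problem, solved once, and we have not analyzed a numerical method for it. The constants in Proposition 2 come from compactness and are not explicit. Making them explicit would help in choosing the five sampling times.
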